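# Multiple Stopping in Quasi-Polynomial Time via Two-Mode Bounds on the Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Spending a limited resource well requires planning far ahead. In multiple stopping, an agent observes $T$ arbitrarily correlated rewards in $[0,1]$, may accept $k$ of them, and knows the process only through a simulator. For general $k$, existing guarantees for coming within a constant of the best online policy require time exponential in a power of $T$. We show that this cost is unnecessary: additive error $\varepsilon$ can be reached in time $T^2\exp(O(\log^6(k/\varepsilon)))$, on any state space. We also obtain a quasi-polynomial bound for controlling one scalar quantity under convex movement and holding costs, which includes capacitated inventory control with correlated demand. The main tool is a double-sided bound that determines the optimality gap of any policy, up to a squared logarithm, from control problems with only two modes.

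## 1 Introduction

A generative model lets an agent plan at a cost independent of the number of states. For general Markov decision processes, that cost is exponential in the horizon (Kearns, Mansour, and Ng 2002). Many applications have more structure. Their high-dimensional part, such as prices, forecasts or customer requests, evolves regardless of the agent's actions, and the agent controls a single quantity such as a budget or a stock level.

The basic example is multiple stopping, in which at most $k$ of $T$ sequential offers can be accepted. Under arbitrary correlations, two regimes are known to be tractable. In one, both $k$ and the accuracy are fixed (Chen and Goldberg 2018; Chen 2021). In the other, the permitted error is a fixed fraction of $T$ (Cetin, Chen, and Goldberg 2025). Neither covers, for example, $k=T/2$ with error $1$, or even with error $\sqrt T$.

This leaves a basic question open. Does accurate multiple stopping from a simulator require exponential time, as general planning does? We show that it does not.

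Our method improves a policy repeatedly. Given the current policy, we place a parallel copy of its trajectory at a random offset and allow the agent to switch gradually between the two. This restricted problem has two modes however large $k$ is. Nevertheless, its solution removes an inverse-polylogarithmic fraction of the entire optimality gap. Polylogarithmically many rounds therefore suffice, and each round needs only a polylogarithmic depth of nested simulation.

**Main contributions**

1. A double-sided bound on the optimality gap of an arbitrary policy in terms of two-mode problems (Theorem 4.1).
2. A quasi-polynomial algorithm for scalar convex control with arbitrary exogenous inputs (Theorem 4.4).
3. Quasi-polynomial guarantees for multiple stopping with any budget and for capacitated inventory control (Section 5).

## 2 Preliminaries

**Inputs.** Let $X_0,\dots,X_T$ be a Markov chain on a standard Borel space, with $X_0$ fixed. A state may contain the whole history, so arbitrary dependence is allowed. Given $(t,x)$, the simulator returns an independent draw of $X_{t+1}$ conditional on $X_t=x$. We call it only at previously encountered states.

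We charge unit cost for a simulator call, an evaluation of a reward or cost function, a uniform random draw, and a real arithmetic operation (including $\exp$, $\log$ and floor). States are stored by reference. All constants in $O(\cdot)$ are absolute, and all problem data are jointly measurable.

A *policy* is adapted to a filtration $(\mathcal F_t)$ with respect to which $X$ is Markov with its given transition law. It may thus use private randomness, but it cannot see the future.

**Multiple stopping.** At date $t$ the agent observes $X_t$ and a reward $Z_t=Z_t(X_t)\in[0,1]$, which it irrevocably accepts or rejects. It may accept at most $k$ rewards, where $1\le k\le T$. We write $V_k$ for the largest expected total reward of a policy.

**Scalar convex control.** Starting from a given $y_0\in[0,1]$, the agent chooses a level $y_t\in[0,1]$ after observing $X_t$. Its cost is

$$
J(y)=\mathbb E\sum_{t=1}^T\big[f_t(y_t-y_{t-1})+h_t(y_t)\big].
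$$

The functions $f_t:[-1,1]\to\mathbb R$ and $h_t:[0,1]\to\mathbb R$ are convex and 1-Lipschitz, and depend arbitrarily on $X_t$. We normalize $f_t(0)=h_t(0)=0$. Let $J^*=\inf_yJ(y)$ and $\operatorname{gap}(y)=J(y)-J^*$. By Jensen's inequality, the infimum may be restricted to policies in which $y_t$ is a function of $X_1,\dots,X_t$.

We extend $f_t$ to $\mathbb R$ with outward slope 1, and $h_t$ with outward slope 2. The extensions are convex and are respectively 1- and 2-Lipschitz. Write $\operatorname{clip}$ for projection onto $[0,1]$. Every bounded real-valued adapted process starting at $y_0$ satisfies

$$
J(\operatorname{clip}y)\le J(y). \tag{1}
$$

Indeed, clipping lowers the $h$ terms by $2\sum_t\operatorname{dist}(y_t,[0,1])$ and raises the $f$ terms by at most that amount.

**Implementations.** An *implementation* of a policy $y$ is a Markov chain $(W_t)$, with $W_0$ fixed, whose state determines $(X_t,y_{t-1},y_t)$. A transition first draws $X_{t+1}$ and then runs a randomized computation on $(W_t,X_{t+1})$, which may call the simulator. The *step cost* is the worst-case cost of a transition. To act online, the agent uses the observed $X_{t+1}$ in place of the first draw.

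## 3 Prior Work

We compare earlier results on four points: i) the permitted budget, ii) the scale of the error, iii) the growth of the cost, and iv) the assumptions on the inputs.

General nested simulation allows any budget and accuracy, but its cost is at least exponential in the horizon. This applies to sparse sampling (Kearns, Mansour, and Ng 2002) and to scenario trees for multistage stochastic programs (Swamy and Shmoys 2005; Shapiro 2006). For general high-dimensional decision processes, exponential cost is necessary even with two actions (Kearns, Mansour, and Ng 2002; Belomestny 2026).

For $k=1$, Chen and Goldberg (2018) obtain additive error $\varepsilon$ at cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. Zhou et al. (2021) and AmaniHamedani et al. (2026) also study optimal stopping through recursive conditional sampling. Chen (2021) extends the Chen–Goldberg method to multiple stopping, with time polynomial in $T$ only when $k=O(1)$.

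The closest result is that of Cetin, Chen, and Goldberg (2025). Their recursive gradient method permits any $k$ and achieves error $\varepsilon T$ with $(1/\varepsilon)^{\operatorname{poly}(1/\varepsilon)}$ simulated paths per decision. It also handles several resources, which ours does not. Zhang and Jaillet (2025) develop a related mirror-descent method. When the permitted error is a constant, the Cetin–Chen–Goldberg bound is exponential in a power of $T$.

For inventory control, Halman et al. (2009) give a fully polynomial approximation scheme under independent demands. With correlated demands and capacities, Levi et al. (2008) obtain a factor-two approximation.

Several of our tools have precedents:

- Moving a subset of variables by a common offset is standard in convex tension problems (Kolmogorov and Shioura 2009).
- Representing continuous motion by random jumps underlies Markov chain approximation (Kushner and Dupuis 2001). Our exponentially decaying profile plays a role similar to the random radii in directed low-diameter decompositions (Bernstein, Nanongkai, and Wulff-Nilsen 2022).
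- Repeatedly approximating a residual problem is iterative refinement (Adil et al. 2019).
- Our inner solver uses the Newton view of policy iteration (Puterman and Brumelle 1979), nested simulation of iterates (Kolodko and Schoenmakers 2006), and a curvature condition like that of Bach (2010).
- Lemma A bounds an error by treating its Bellman residual as a reward. It is a variable-discount form of the bounds of MacQueen (1966) and Adamczyk, Tiomkin, and Kulkarni (2023).

The present result allows any budget, any additive accuracy and arbitrary correlations. To our knowledge, it is the first quasi-polynomial guarantee with these properties.

## 4 Results

We first treat scalar convex control. All proofs are in the Technical Appendix.

Fix a policy $y$ and its filtration. The costs of deviating from it are

$$
F_t(v)=f_t(y_t-y_{t-1}+v)-f_t(y_t-y_{t-1}),\qquad H_t(v)=h_t(y_t+v)-h_t(y_t).
$$

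Both functions are convex and vanish at zero. They are respectively 1- and 2-Lipschitz.

For an offset $\sigma$ with $0<|\sigma|\le1$, let mode 0 stand for the level $y_t$ and mode 1 for $y_t+\sigma$. A *switching rule* consists of adapted probabilities $\alpha_t,\beta_t\in[0,1]$ of leaving modes 0 and 1. The probability of being in mode 1 evolves as

$$
m_0=0,\qquad m_t=(1-m_{t-1})\alpha_t+m_{t-1}(1-\beta_t). \tag{2}
$$

The cost of the rule is

$$
S_\sigma(\alpha,\beta)=\mathbb E\sum_{t=1}^T\big[(1-m_{t-1})F_t(\sigma\alpha_t)+m_{t-1}F_t(-\sigma\beta_t)+m_tH_t(\sigma)\big]. \tag{3}
$$

Let $S^*_\sigma$ be its infimum over rules. Never switching costs zero, so $S^*_\sigma\le0$.

**Theorem 4.1 (Double-sided bound).** *Let $y$ be any policy.*

*(a) For every offset and switching rule, the policy $y'=\operatorname{clip}(y+\sigma m)$ satisfies $J(y')\le J(y)+S_\sigma(\alpha,\beta)$.*

*(b) Let $L\ge4$. Draw $\sigma=\pm e^{-U}$, with a fair sign and an independent $U$ uniform on $[0,L]$. Then $\Gamma=-\mathbb E_\sigma S^*_\sigma$ satisfies*

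$$
\Gamma\le\operatorname{gap}(y)\le6L^2\big(\Gamma+3Te^{-L}\big).
$$

The horizon appears only in the exponentially small term. The theorem requires neither smoothness nor strong convexity, and $y$ need not be close to optimal.

### Solving the Two-Mode Problem

With two modes, decisions depend only on the difference between two values. That difference obeys a scalar recursion of the following kind.

**Lemma 4.2 (Scalar recursions).** *Let $(W_t)$ be a simulable Markov chain and $B\ge1$. Suppose $W_t$ determines a nondecreasing, 1-Lipschitz function $\psi_t:\mathbb R\to[-B,B]$, given explicitly by at most $P$ linear pieces. Define*

$$
D_{T+1}=0,\qquad C_t=\mathbb E[D_{t+1}\mid W_t],\qquad D_t=\psi_t(C_t). \tag{4}
$$

*For $\delta\in(0,1/2]$, one can estimate $C_t$ at any given state with mean absolute error at most $\delta$. This takes $\exp(O(\log^3(BT/\delta)))$ transitions and $O(P)$ operations per transition.*

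**Theorem 4.3 (One improvement).** *Suppose $y$ has an implementation with step cost $Q$, and define $S^*_\sigma$ using the filtration of that implementation. For any offset $\sigma$ and $\delta\in(0,1/2]$, one can implement a policy $y'$ satisfying*

$$
J(y')\le J(y)+S^*_\sigma+\delta
$$

*with step cost $Q\exp(O(\log^3(T/\delta)))$.*

### Repeated Improvement

Theorem 4.3 treats the randomized implementation of $y$ as part of the process to be simulated. Earlier sampling errors are therefore part of the current policy's gap, which the next round reduces. Combining this with Theorem 4.1 gives the main result.

**Theorem 4.4 (Scalar convex control).** *For every $\varepsilon\in(0,1/2]$, there is a randomized online algorithm whose policy satisfies $J(y)\le J^*+\varepsilon$ and whose total computational cost is at most*

$$
\exp\big(O(\log^6(T/\varepsilon))\big).
$$

The algorithm sets $L=2\log(T/\varepsilon)+10$ and draws $R=\lceil6L^2\log(4T/\varepsilon)\rceil$ independent offsets as in Theorem 4.1. Starting from the constant policy, it applies Theorem 4.3 once per offset, with $\delta=Te^{-L}$.

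## 5 Applications

### Multiple Stopping

For multiple stopping, the controlled level is the fraction of the budget spent. We can also discard all but $\operatorname{poly}(k/\varepsilon)$ dates, which removes $T$ from the quasi-polynomial factor.

**Theorem 5.1.** *For every $1\le k\le T$ and $\varepsilon\in(0,1/2]$, there is a randomized online algorithm that always accepts at most $k$ rewards and earns at least $V_k-\varepsilon$ in expectation. Its total computational cost is at most*

$$
T^2\exp\big(O(\log^6(k/\varepsilon))\big).
$$

Averaging $O(k^2/\varepsilon^2)$ simulated runs also estimates $V_k$ within $2\varepsilon$, with probability at least $3/4$ and a cost bound of the same form.

**Corollary 5.2.** *For $\varepsilon\in(0,1/2]$, expected reward $V_k-\varepsilon k$ can be achieved with $(T/k)^2\exp(O(\log^6(1/\varepsilon)))$ simulated paths per decision. In particular, error $\varepsilon T$ can be achieved with $\exp(O(\log^6(1/\varepsilon)))$ paths per decision, for all $k$ and $T$.*

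At the error scale studied by Cetin, Chen, and Goldberg (2025), this reduces the number of paths for multiple stopping from exponential to quasi-polynomial in $1/\varepsilon$.

### Capacitated Inventory Control

**Corollary 5.3.** *Let $Y_0=0$ and $Y_t=Y_{t-1}+u_t$, where $u_t$ must lie in a nonempty closed interval $I_t\subseteq[-1,1]$ determined by $X_t$. Let the cost at date $t$ be $f_t(u_t)+h_t(Y_t)$, where both functions are convex and 1-Lipschitz on $\mathbb R$. For $\varepsilon\in(0,1/2]$, a feasible policy within $\varepsilon$ of optimal can be run at cost $\exp(O(\log^6(T/\varepsilon)))$.*

To model inventory with backlogging, let $Y_t$ be cumulative orders and split each period into two dates. At the first, $I_t$ runs from zero to the current capacity and $f_t$ is the ordering cost. At the second, demand is revealed, $I_t=\{0\}$, and $h_t$ charges for surplus or shortage relative to cumulative demand. Demands, capacities and unit costs in $[0,1]$ may have any joint law. The guarantee is additive, and yields a factor $1+\varepsilon$ in quasi-polynomial time whenever the optimal cost is at least inverse-polynomial in $T$.

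## 6 Discussion

Multiple stopping under arbitrary correlations does not inherit the exponential complexity of general planning. Convexity lets a two-mode problem recover a substantial part of any policy's gap, and two-mode problems can be solved with shallow nesting.

Our bounds are quasi-polynomial, and the algorithm is not practical as stated. We have not determined whether time polynomial in $T$, $k$ and $1/\varepsilon$ is possible. Of the six logarithms in the exponent, three count improvement rounds, two count Newton steps per round, and one comes from sampling.

Several interacting resources pose a further problem. Our proof uses the fact that all deviations from a policy lie on one line. In higher dimensions, a replacement for the random offset would also have to find suitable directions.

## Technical Appendix

### Proofs

We first record a residual bound that is used twice below. Each later proof is preceded by a short restatement of its claim.

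**Lemma A.** *Let $e_t,r_t,b_t,\kappa_t$ be bounded and adapted to $(\mathcal G_t)$, with $\kappa_t\in[0,1]$, $b_t\ge0$ and $e_{T+1}=0$. Suppose that, for a constant $a\ge0$,*

$$
e_t=(1-\kappa_t)\mathbb E[e_{t+1}\mid\mathcal G_t]+r_t,\qquad |r_t|\le a\kappa_t+b_t.
$$

*Then $|e_t|\le a+\mathbb E[\sum_{s=t}^Tb_s\mid\mathcal G_t]$.*

*Proof.* Use backward induction and $(1-\kappa_t)a+\kappa_ta=a$. ∎

### The Double-Sided Bound

**Theorem 4.1.** *We have $J(\operatorname{clip}(y+\sigma m))\le J(y)+S_\sigma(\alpha,\beta)$ and $\Gamma\le\operatorname{gap}(y)\le6L^2(\Gamma+3Te^{-L})$.*

*Proof.* By (2), $\sigma(m_t-m_{t-1})$ is the convex combination of $\sigma\alpha_t$ and $-\sigma\beta_t$ with weights $1-m_{t-1}$ and $m_{t-1}$. Also $H_t(\sigma m_t)\le m_tH_t(\sigma)$. Hence $J(y+\sigma m)-J(y)\le S_\sigma(\alpha,\beta)$, and (1) gives part (a).

It follows that $-S^*_\sigma\le\operatorname{gap}(y)$. As an infimum of uniformly Lipschitz functions of $\sigma$, the value $S^*_\sigma$ is measurable. Averaging gives the lower bound in (b).

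For the upper bound, fix a comparison policy $y^\circ$ that is a function of the input history. Put $z_t=y^\circ_t-y_t$, so $z_0=0$ and $|z_t|\le1$. Define the secant slopes

$$
\bar f_t=\frac{F_t(z_t-z_{t-1})}{z_t-z_{t-1}},\qquad \bar h_t=\frac{H_t(z_t)}{z_t},
$$

with $0/0=0$. They do not depend on $\sigma$, and $|\bar f_t|\le1$, $|\bar h_t|\le2$.

*Step 1: a profile.* Let $\theta=1/(1+e^L)$. Define

$$
\tilde\varphi(x)=\frac1{1+e^{L+1-x}}\quad\text{for }1\le x\le2L+1,
$$

and extend it continuously by constants outside this interval. Both $\log\tilde\varphi$ and $\log(1-\tilde\varphi)$ are 1-Lipschitz. Set $\varphi=\tilde\varphi-\theta$. This function is nondecreasing, takes values in $[0,1)$, and vanishes for $x\le1$.

Since $1-e^{-v}\le v$, for $x<x'$ we have

$$
\frac{\varphi(x')-\varphi(x)}{1-\varphi(x)}\le x'-x,\qquad
\frac{\varphi(x')-\varphi(x)}{\varphi(x')+\theta}\le x'-x. \tag{5}
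$$

The first inequality also uses $1-\varphi\ge1-\tilde\varphi$.

*Step 2: a switching rule.* Fix $\sigma$ and put $x_t=z_t/\sigma$. We realize $m_t=\varphi(x_t)$ through (2); note that $m_0=0$. At a given date, abbreviate $m=m_{t-1}$, $\Delta m=m_t-m_{t-1}$ and $\Delta x=x_t-x_{t-1}$.

If $\Delta m=0$, take $\alpha_t=\beta_t=0$.

If $\Delta m>0$, take $\alpha_t=\Delta m/(1-m)$ and $\beta_t=0$. By (5), $\alpha_t\le\Delta x$. Convexity and $F_t(0)=0$ give

$$
(1-m)F_t(\sigma\alpha_t)\le(1-m)\frac{\alpha_t}{\Delta x}F_t(\sigma\Delta x)=\bar f_t\,\sigma\Delta m.
$$

If $\Delta m<0$, take $\alpha_t=0$ and $\beta_t=|\Delta m|/m$. Put $\tilde\beta=|\Delta m|/(m+\theta)$. By (5), $\tilde\beta\le|\Delta x|$, so the same argument gives

$$
(m+\theta)F_t(-\sigma\tilde\beta)\le\bar f_t\,\sigma\Delta m.
$$

Since $F_t$ is 1-Lipschitz and $|\sigma|\le1$,

$$
mF_t(-\sigma\beta_t)-(m+\theta)F_t(-\sigma\tilde\beta)\le m(\beta_t-\tilde\beta)+\theta\tilde\beta=2\theta\tilde\beta\le2\theta.
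$$

Finally, $m_t>0$ implies $x_t>1$, in which case $H_t(\sigma)\le H_t(z_t)/x_t=\bar h_t\sigma$. The rule is adapted and its probabilities lie in $[0,1]$. Therefore

$$
S^*_\sigma\le\mathbb E\sum_{t=1}^T\big[\bar f_t\,\sigma(m_t-m_{t-1})+\bar h_t\,\sigma m_t\big]+2T\theta. \tag{6}
$$

*Step 3: averaging over the offset.* The variable $|\sigma|$ has density $1/(Ls)$ on $[e^{-L},1]$. For $0<z\le1$, only positive offsets contribute to

$$
\mathbb E_\sigma[\sigma\varphi(z/\sigma)]=\frac1{2L}\int_{e^{-L}}^1\varphi(z/s)\,ds.
$$

Because $\varphi$ vanishes below 1, substitution gives

$$
\int_0^1\varphi(z/s)\,ds=z\int_1^\infty\frac{\varphi(x)}{x^2}\,dx.
$$

By symmetry, for every $|z|\le1$,

$$
\big|\mathbb E_\sigma[\sigma\varphi(z/\sigma)]-\rho z\big|\le\frac{e^{-L}}{2L},
\qquad \rho:=\frac1{2L}\int_1^\infty\frac{\varphi(x)}{x^2}\,dx. \tag{7}
$$

For $x\ge L+1$ we have $\varphi(x)\ge1/2-\theta$. Since $L\ge4$,

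$$
\rho\ge\frac{1/2-\theta}{2L(L+1)}\ge\frac1{6L^2}.
$$

Average (6) over $\sigma$ and apply (7) on each path. The definitions of the secant slopes give

$$
\mathbb E_\sigma S^*_\sigma\le\rho\big(J(y^\circ)-J(y)\big)+\frac{2Te^{-L}}L+2T\theta.
$$

Taking the infimum over $y^\circ$ yields $-\Gamma\le-\operatorname{gap}(y)/(6L^2)+3Te^{-L}$. ∎

### The Two-Mode Solver

**Lemma 4.2.** *The quantity $C_t$ in (4) can be estimated with mean absolute error $\delta$ using $\exp(O(\log^3(BT/\delta)))$ transitions.*

*Proof.* *Step 1: smoothing.* Let $\xi$ have density $e^{-|v|}/2$, and let $\kappa_t=1-\psi_t'$, which lies in $[0,1]$ almost everywhere. For $\tau>0$, set

$$
\psi^\tau_t(c)=\mathbb E_\xi\psi_t(c+\tau\xi),\qquad
\kappa^\tau_t(c)=\mathbb E_\xi\kappa_t(c+\tau\xi)=1-(\psi_t^\tau)'(c).
$$

Both can be evaluated in $O(P)$ operations using $\mathbb E(c+\tau\xi)^+=c^++\frac\tau2e^{-|c|/\tau}$.

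Let $C^\tau,D^\tau$ solve (4) with $\psi^\tau$ in place of $\psi$. They are bounded by $B$. Since $|\psi_t^\tau-\psi_t|\le\tau$, backward induction gives

$$
|C^\tau_t-C_t|\le T\tau. \tag{8}
$$

The form of the density implies $\kappa_t^\tau(c)\le e^{|c-\hat c|/\tau}\kappa_t^\tau(\hat c)$ for all $c,\hat c$. Consider the Taylor remainder

$$
\mathcal R_t(c,\hat c)=\psi_t^\tau(c)-\psi_t^\tau(\hat c)-(1-\kappa_t^\tau(\hat c))(c-\hat c).
$$

It always satisfies $|\mathcal R_t|\le|c-\hat c|$. Integrating the derivative and using $e^v-1\le2v$ on $[0,1]$ also gives

$$
|\mathcal R_t(c,\hat c)|\le\kappa_t^\tau(\hat c)\frac{(c-\hat c)^2}{\tau}
\qquad\text{if }|c-\hat c|\le\tau. \tag{9}
$$

*Step 2: dependence on the smoothing scale.* The map $(\tau,c)\mapsto\psi_t^\tau(c)$ is continuously differentiable, with bounded partial derivatives. As $\mathbb E\xi=0$,

$$
|\partial_\tau\psi_t^\tau(c)|
=|\mathbb E[\xi\kappa_t(c+\tau\xi)]|
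\le(\log T)\kappa_t^\tau(c)+\mathbb E(|\xi|-\log T)^+
=(\log T)\kappa_t^\tau(c)+\frac1T.
$$

Backward induction and dominated convergence allow us to differentiate the recursion:

$$
\partial_\tau D_t^\tau=(1-\kappa_t^\tau(C_t^\tau))\,\mathbb E[\partial_\tau D_{t+1}^\tau\mid W_t]+(\partial_\tau\psi_t^\tau)(C_t^\tau).
$$

Lemma A bounds this derivative in absolute value by $\lambda:=1+\log T$. Thus, at every state,

$$
|C_t^\tau-C_t^{\tau'}|\le\lambda|\tau-\tau'|. \tag{10}
$$

*Step 3: the estimators.* Put $\tau_j=8B(1-1/(16\lambda))^j$. Let $j_*$ be the first index with $\tau_{j_*}\le\delta/(2T)$, and write $\tau_*=\tau_{j_*}$. Then $\tau_*\ge\delta/(4T)$ and $j_*=O(\log^2(BT/\delta))$. Set

$$
q=\frac{\tau_*}{50BT},\qquad N=\left\lceil\frac{2500B^2T^2}{q\tau_*^2}\right\rceil.
$$

We construct estimators $\hat C^j$ with values in $[-B,B]$ such that, at every date and state,

$$
\Pr\big(|\hat C^j_t-C_t^{\tau_j}|>\tau_j/8\big)\le q. \tag{11}
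$$

The estimator $\hat C^0=0$ satisfies (11). Given $\hat C^j$, put $\tau=\tau_{j+1}$. From the queried state at date $t$, simulate $W_{t+1},\dots,W_T$. At each simulated state, make a fresh call to $\hat C^j$ and denote the result by $\hat c_s$. Compute backwards

$$
\Phi_{T+1}=0,\qquad
\Phi_s=\psi_s^\tau(\hat c_s)+(1-\kappa_s^\tau(\hat c_s))(\Phi_{s+1}-\hat c_s).
$$

Note that $|\Phi_s|\le2BT$. The estimator $\hat C_t^{j+1}$ averages $N$ independent copies of $\Phi_{t+1}$ and projects the result onto $[-B,B]$.

*Step 4: the induction.* Let $\mathcal G_s$ contain the simulated states and estimates through date $s$, and put $e_s=\mathbb E[\Phi_s\mid\mathcal G_s]-D_s^\tau$. The estimates use fresh randomness, so $\mathbb E[D_{s+1}^\tau\mid\mathcal G_s]=C_s^\tau$. Consequently,

$$
e_s=(1-\kappa_s^\tau(\hat c_s))\,\mathbb E[e_{s+1}\mid\mathcal G_s]-\mathcal R_s(C_s^\tau,\hat c_s).
$$

If the call at date $s$ meets the tolerance in (11), then (10) gives

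$$
|\hat c_s-C_s^\tau|\le\tau_j/8+\tau_j/16\le\tau/5.
$$

By (9), its remainder is at most $\kappa_s^\tau(\hat c_s)\tau/25$ in absolute value. Otherwise, which happens with probability at most $q$, the remainder is at most $2B$. Lemma A gives

$$
|\mathbb E\Phi_{t+1}-C_t^\tau|\le\tau/25+2BTq\le2\tau/25.
$$

By Chebyshev's inequality, the sample average is within $\tau/25$ of its mean with probability at least $1-q$. Since $3/25<1/8$, this proves (11) at level $j+1$.

By (8) and (11), the last estimator has mean absolute error at most $\tau_*/8+2Bq+T\tau_*\le\delta$. Each level makes at most $NT$ transitions and $NT$ calls to the preceding level. The total number of transitions is at most $(2NT)^{j_*}=\exp(O(\log^3(BT/\delta)))$. ∎

**Theorem 4.3.** *A policy with $J(y')\le J(y)+S^*_\sigma+\delta$ can be implemented with step cost $Q\exp(O(\log^3(T/\delta)))$.*

*Proof.* Let $M=\lceil6T^2/\delta\rceil$ and $\mathcal A=\{0,1/M,\dots,1\}$. Define

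$$
g_t^0(c)=\min_{a\in\mathcal A}\{F_t(\sigma a)+ac\},\qquad
g_t^1(c)=\min_{a\in\mathcal A}\{F_t(-\sigma a)+(1-a)c\},
$$

and $\psi_t(c)=(g_t^1-g_t^0)(c+H_t(\sigma))$. These functions are determined by the state $W_t$ of the implementation. They have $O(M)$ linear pieces, computable in $\operatorname{poly}(M)$ operations.

Except at finitely many $c$, the two minimizers $\alpha,\beta$ are unique, and the slope of $g_t^1-g_t^0$ is $1-\beta-\alpha$. They cannot both be positive. If they were, comparison with $a=0$ would give $F_t(\sigma\alpha)<-\alpha c$ and $F_t(-\sigma\beta)<\beta c$. Hence $\beta F_t(\sigma\alpha)+\alpha F_t(-\sigma\beta)<0$, contradicting convexity and $F_t(0)=0$. Thus $\psi_t$ is nondecreasing and 1-Lipschitz.

Define $C_t,D_t$ by (4). Since $g_t^0(0),g_t^1(0)\in[-1,0]$ and $|H_t(\sigma)|\le2$, we have $|\psi_t(0)|\le3$ and so $|D_t|\le3(T-t+1)$. Truncating the values of $\psi_t$ to $[-3T,3T]$ therefore leaves the solution unchanged. Lemma 4.2 applies with $B=3T$.

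Put $p_t=C_t+H_t(\sigma)$, so $|p_t|\le3T-1$. For any switching rule, define

$$
d_t^0=F_t(\sigma\alpha_t)+\alpha_tp_t-g_t^0(p_t),\qquad
d_t^1=F_t(-\sigma\beta_t)+(1-\beta_t)p_t-g_t^1(p_t).
$$

Add the identity $\sum_t(m_tD_{t+1}-m_{t-1}D_t)=0$ inside (3). Using (2) and $\mathbb E[m_tD_{t+1}]=\mathbb E[m_tC_t]$, we obtain

$$
S_\sigma(\alpha,\beta)=\mathbb E\sum_{t=1}^T\big[g_t^0(p_t)+(1-m_{t-1})d_t^0+m_{t-1}d_t^1\big]. \tag{12}
$$

This also holds for rules that use additional private randomness. At $c=p_t$, the two minimized expressions are $3T$-Lipschitz in $a$. Hence $d_t^0,d_t^1\ge-3T/M$ for every rule, and

$$
S^*_\sigma\ge\mathbb E\sum_tg_t^0(p_t)-\delta/2.
$$

Our rule estimates $C_t$ with mean absolute error $\delta/(2T)$ and uses the two grid minimizers at $\hat p_t=\hat C_t+H_t(\sigma)$. Grid points differ by at most 1, so $d_t^0,d_t^1\le|\hat p_t-p_t|$. By (12), its cost is at most $S^*_\sigma+\delta$. Theorem 4.1(a) gives the guarantee for $y'=\operatorname{clip}(y+\sigma m)$.

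The chain $(W_t,m_t,y'_{t-1},y'_t)$ implements $y'$. Each of its transitions uses one transition of $W$, one call to Lemma 4.2 and $\operatorname{poly}(M)$ further operations. This gives the stated step cost. ∎

**Theorem 4.4.** *Error $\varepsilon$ can be achieved at total cost $\exp(O(\log^6(T/\varepsilon)))$.*

*Proof.* Use the parameters given after the theorem in Section 4. The offsets are drawn once and kept fixed in all nested simulations. Let $\gamma_i$ be the gap after $i$ rounds, given the first $i$ offsets. The constant policy has $\gamma_0\le2T$. Theorems 4.1 and 4.3 imply

$$
\mathbb E\gamma_{i+1}\le\Big(1-\frac1{6L^2}\Big)\mathbb E\gamma_i+4Te^{-L}.
$$

Therefore

$$
\mathbb E\gamma_R\le2Te^{-R/(6L^2)}+24L^2Te^{-L}\le\varepsilon.
$$

The first term is at most $\varepsilon/2$ by the choice of $R$. For the second, $L^2\le3e^{L/2}$ gives the bound $72e^{-5}\varepsilon<\varepsilon/2$.

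There are $R=O(L^3)$ rounds, and each multiplies the step cost by $\exp(O(L^3))$. Running all $T$ steps of the final policy costs $\exp(O(L^6))$. ∎

### Multiple Stopping and Inventory Control

**Theorem 5.1.** *Expected reward $V_k-\varepsilon$ can be achieved at total cost $T^2\exp(O(\log^6(k/\varepsilon)))$.*

*Proof.* *Step 1: discarding dates.* Set

$$
G=\lceil6k/\varepsilon\rceil,\qquad K=\lceil6k^3/\varepsilon\rceil,\qquad n=\lceil6Kk^2(G+1)/\varepsilon\rceil.
$$

The *grade* of date $t$ is $\lfloor GZ_t\rfloor$. Call a date *late* if fewer than $k$ subsequent dates have its grade. Every path has at most $k(G+1)$ late dates.

On reaching date $t$, simulate $K$ independent continuations, and *mark* $t$ if it is late in at least one of them. Let $\ell_t$ be the conditional probability that $t$ is late, given $X_t$. The marking probability is $1-(1-\ell_t)^K\le K\ell_t$, so the expected number of marks is at most $Kk(G+1)$.

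The real future is conditionally independent of the simulated ones. The conditional probability that $t$ is late and unmarked is therefore

$$
\ell_t(1-\ell_t)^K\le\frac{1-(1-\ell_t)^K}{K}. \tag{13}
$$

We claim that restricting acceptances to the first $n$ marked dates loses at most $\varepsilon/2$. To see this, track an optimal policy for the original problem. Whenever it accepts, record one debt of the corresponding grade. At a marked date, accept if a debt of that grade is outstanding, including one just recorded, and cancel that debt. This policy accepts at most $k$ rewards.

For each acceptance time $\nu$ of the optimal policy, consider the dates of its grade from $\nu$ through the $k$th marked such date, or through $T$ if there are fewer than $k$ marks. Call these dates its *window*. Whether a date belongs to the window is known before that date's mark is drawn. Summing (13), the probability that the window contains a late unmarked date is at most $k/K$. With probability at least $1-k^2/K$, no window contains one.

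On that event, consider any acceptance time $\nu$. Either at least $k$ dates of its grade are marked from $\nu$ onward, or all late dates of its grade from $\nu$ onward are marked. In both cases, the marks of this grade from $\nu$ onward are at least as numerous as the optimal policy's acceptances of this grade from $\nu$ onward.

It follows that every debt is cancelled. Otherwise, take a grade with a remaining debt, and let $\nu$ be the last acceptance just before which that grade had no debt. Every mark of that grade from $\nu$ onward cancels a debt, which contradicts the preceding count.

Rewards of the same grade differ by at most $1/G$. Applying Markov's inequality to the number of marks, the total expected loss is at most

$$
\frac kG+k\left(\frac{k^2}K+\frac{Kk(G+1)}n\right)\le\frac\varepsilon2.
$$

The histories at successive marked dates form a Markov chain. If the marks run out, we continue it with zero rewards. This gives a multiple stopping problem of horizon $n$ whose transitions cost $O(KT^2)$ each.

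*Step 2: a convex formulation.* Index the reduced problem by $t=1,\dots,n$. Take $y_0=0$, $h_t=0$ and

$$
f_t(u)=\max\{-u,\,-Z_tu,\,-Z_t/k\}.
$$

These functions are convex and 1-Lipschitz. Any stopping policy, with $y_t$ equal to the fraction of its budget spent, has expected reward $-kJ(y)$.

Conversely, given any control policy $y$, put $u_t=y_t-y_{t-1}$ and $a_t=\operatorname{clip}(ku_t)$. With $u^-=\max(-u,0)$, we have

$$
-kf_t(u_t)=Z_ta_t-ku_t^-,\qquad \sum_ta_t\le k+k\sum_tu_t^-.
$$

Set $A_t=\min(k,\sum_{s\le t}a_s)$. The truncation removes mass at most $k\sum_tu_t^-$, so

$$
\mathbb E\sum_tZ_t(A_t-A_{t-1})\ge-kJ(y).
$$

We round by systematic sampling. Draw one independent $\zeta$ uniform on $[0,1)$, and accept at $t$ when $\lfloor A_t+\zeta\rfloor>\lfloor A_{t-1}+\zeta\rfloor$. This accepts at most $k$ rewards. Given the path and $y$, it accepts date $t$ with probability $A_t-A_{t-1}$.

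Now apply Theorem 4.4 with horizon $n$ and accuracy $\varepsilon/(2k)$. This loses a further $\varepsilon/2$ of reward. Since $n$ and $K$ are polynomial in $k/\varepsilon$, the cost bound follows. ∎

**Corollary 5.2.** *Error $\varepsilon k$ needs at most $(T/k)^2\exp(O(\log^6(1/\varepsilon)))$ paths per decision, and error $\varepsilon T$ needs at most $\exp(O(\log^6(1/\varepsilon)))$.*

*Proof.* If $k\le100/\varepsilon^2$, the first claim follows directly from Theorem 5.1. Otherwise let $b=\lfloor\varepsilon^2k/25\rfloor$ and split the dates into blocks of length $b$, padding with zero rewards.

Define a sampled problem that offers one independent uniform date from each block, reveals the history up to that date, and has budget $k'=\lfloor k/b\rfloor$. Its horizon is $O(T/(k\varepsilon^2))$, its budget is $O(\varepsilon^{-2})$, and each transition needs at most one simulated path.

Restrict an optimal deterministic policy for the original problem to the sampled dates. Given the path, its number of acceptances is a sum of independent Bernoulli variables with mean at most $k/b$. The expected excess over $k'$ is at most $\sqrt{k/b}+1$. Hence the sampled optimum $V'$ satisfies $bV'\ge V_k-\sqrt{kb}-b$.

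Let $\pi$ be the policy of Theorem 5.1 for the sampled problem, with error $1/2$. At a real date $t$ in block $i$, draw fresh dates from the earlier blocks and use $t$ for block $i$. Run $\pi$ afresh on the observed history, and propose acceptance if it accepts at step $i$.

Given the path, these proposals are independent and their means sum to at most $bk'\le k$. Their expected total reward is $b$ times that of $\pi$. Following them until the budget runs out loses at most $\sqrt k$ in expectation. The total error is at most $\sqrt{kb}+2b+\sqrt k\le\varepsilon k$, and Theorem 5.1 gives the bound on paths.

For the second claim, reject everything if $k\le\varepsilon T$. Otherwise $T/k<1/\varepsilon$, and the first claim applies. ∎

**Corollary 5.3.** *The problem with constraints $u_t\in I_t$ can be solved within $\varepsilon$ at cost $\exp(O(\log^6(T/\varepsilon)))$.*

*Proof.* Every feasible policy has $Y_t\in[-T,T]$. Keep this range constraint, drop the constraint $u_t\in I_t$, and add the convex penalty $(T+1)\operatorname{dist}(u_t,I_t)$ to $f_t$. The optimal cost does not increase.

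Conversely, projecting one increment onto $I_t$ changes its movement cost and each of at most $T$ holding costs by at most $\operatorname{dist}(u_t,I_t)$. Projecting all increments online therefore gives a feasible policy whose cost is at most the penalized cost.

Finally, substitute $y_t=(Y_t+T)/(2T)$ and divide costs by $2T(T+2)$. Up to additive terms that do not depend on the policy, the penalized problem has the form in Section 2. Apply Theorem 4.4 with accuracy $\varepsilon/(2T(T+2))$. ∎
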